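# Bayesian Source Seeking with Mobile Agents: Settling at a Single Source within a Polylogarithmic Factor of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a mobile agent that must come to rest at a source, guided by noisy measurements of a possibly multimodal field. Mishra et al. (2023) proved that their max probability algorithm does so almost surely on a finite search space, but did not bound the time this takes. We keep their two assumptions: a source exists, and repeated measurements identify the local signal. We give an algorithm that converges on countable, locally finite spaces, and we then compare settling times with those of the best strategy. Let the space $\mathbb X$ be finite, with reversible moves and $m$ possible environments. If the source's location is the only unknown, a refined algorithm has expected settling time within a factor $O(\log^2|\mathbb X|\log m)$ of optimal, for every prior and noise model. With further unknowns, the same factor holds up to an additive term, the cost of testing one location. Both bounds are attained with polynomially many arithmetic operations and evaluations of the model. Under standard complexity assumptions, no deterministic polynomial-time algorithm achieves the factor $\log^{2-c}|\mathbb X|$, $c>0$, for a single source, and none can drop the additive term in general.

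**Keywords:** Source Seeking, Settling Time, Sequential Testing, Approximation Algorithms

## 1. Introduction

A robot looking for a chemical leak or a radioactive object receives sparse, noisy readings from a field that may have several peaks. It must decide where to measure. Since no reading need be conclusive, it must also decide whether to remain at a promising location.

Bayesian methods such as infotaxis (Vergassola et al., 2007) make these decisions from a posterior distribution. Mishra et al. (2023) supplied a convergence theorem for one such method, the *max probability algorithm*. It heads for the location most likely to be a target and keeps that goal until its probability falls by a fixed factor. On a finite space, the agent eventually rests at a target with probability one. However, this can take $\Omega(|\mathbb X|)$ times longer than necessary (Section 4.3). Additional related work appears in Appendix A.

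In this work, we bound the *settling time*, after which the agent stays at one target forever. The benchmark is the best adaptive strategy for the given field, noise and prior. Our *survey-and-wait* algorithms run informative tours of doubling length and then wait at a likely target.

The closest guarantees for routing concern identifying an environment from noiseless measurements (Gupta et al., 2017). Settling raises two further difficulties. An unlikely environment may imitate the source so well that the agent waits a long time at the wrong place. Also, leaving a true source after a long stay forfeits the whole stay. A good strategy must therefore decide, before it waits, which imitators to rule out from elsewhere. We solve this problem approximately for a single source and show that it is intractable in general.

Our contributions, all under the assumptions of Mishra et al. (2023), are as follows:

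- We prove almost sure convergence on countable, locally finite spaces, for arbitrary priors (Theorem 1).
- For finite spaces with reversible moves and finitely many environments, we attain the optimal expected settling time up to a polylogarithmic factor and an additive term (Theorem 2).
- Our main result removes the additive term when the source's location is the only unknown (Theorem 3). The factor depends on neither the prior, the noise, nor the gap between the source's signal and other signals.
- We prove complexity-theoretic lower bounds for both cases (Theorem 4).

Section 2 formulates the problem, Section 3 presents the algorithms, Section 4 states their guarantees, and Section 5 concludes. The proofs are in Appendices B–E.

## 2. Problem formulation

The search space $\mathbb X$ is finite or countable. From $x$, the agent can move in one step to any point of a finite set $\mathcal I(x)\ni x$. Every location is reachable from every other, and $\rho$ denotes shortest-path distance. Moves are *reversible* if $x'\in\mathcal I(x)$ implies $x\in\mathcal I(x')$.

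A state $\theta\in\Theta$ is drawn from a prior $p$. The agent starts at $x_0$. At step $n\ge1$, it moves to $x_n$ and observes $y_n\in\mathbb R^l$, whose conditional density given $\theta$ and the past is $f_{x_n}^\theta$. Here $f_x^\theta=L(\,\cdot\,;R(x;\theta))$ for known measurable $L$ and $R$, with respect to a common $\sigma$-finite measure. The target set is $X^*(\theta)=\{x:R(x;\theta)\in S^*\}$ for a known measurable $S^*$.

We write $\mathcal F_n$ for the history, $p_n$ for the posterior, and $q_n(x)=\mathbf P(x\in X^*(\theta)\mid\mathcal F_n)$. The following assumptions are in force throughout.

**Assumption 1.** *Almost surely, $X^*(\theta)\ne\emptyset$.*

**Assumption 2.** *There is a sequence of estimators that, for every $\lambda$, converges almost surely to $\lambda$ on i.i.d. samples from $L(\,\cdot\,;\lambda)$.*

A strategy $\pi$ chooses $x_{n+1}$ as a function of the history. Define
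$$\tau=\inf\{n\ge1:\ x_k=x_n\in X^*(\theta)\text{ for all }k\ge n\},\qquad \mathrm{OPT}=\inf_\pi\mathbf E^\pi[\tau].$$
Randomization cannot lower this infimum. The theorem of Mishra et al. (2023) says that their algorithm has $\tau<\infty$ almost surely when $\mathbb X$ is finite.

For densities $f,f'$ and real $K\ge2$, let
$$g_K(f,f')=1-\int f^{1-1/K}(f')^{1/K}\in[0,1].\tag{1}$$
We abbreviate $g_K(x;\theta,\theta')=g_K(f_x^\theta,f_x^{\theta'})$. The function $h_x(\theta,\theta')=g_2(x;\theta,\theta')$ is the squared Hellinger distance.

An instance is *finite* if $\mathbb X$ is finite, moves are reversible, $2\le m=|\Theta|<\infty$, and $p_{\min}=\min_\theta p(\theta)>0$. It is *single-source* if, in addition, $\Theta\subset\mathbb X$ and $X^*(\theta)=\{\theta\}$. The field may still be multimodal. The single-plume experiment of Mishra et al. (2023) is single-source, and their two-plume experiment is finite.

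For a finite instance, let $\kappa$ be the least $t\ge1$ such that, for every $x$, some test on $t$ measurements at $x$ decides whether $x\in X^*(\theta)$ with error at most $1/3$ in every state. Let $\Delta$ be the minimum of $h_x(\theta,\theta')$ over all triples with $x\in X^*(\theta)\setminus X^*(\theta')$, or $1$ if there are none. Assumption 2 gives $\Delta>0$. The maximum likelihood test errs with probability at most $me^{-t\Delta}$, so $\kappa\le\lceil\Delta^{-1}\log(3m)\rceil$.

The letter $C$ denotes absolute constants, which we have not optimized.

## 3. The survey-and-wait algorithms

A *walk* is a feasible sequence of locations from $x_0$, and a *tour* is a walk ending at $x_0$. Sums over a walk count repeated visits. A *coverage function* has the form
$$F(W)=\int\min\Big\{1,\sum_{x\in W}a_j(x)\Big\}\,\nu(dj),$$
where $\nu$ is a probability measure and $a_j(x)\in[0,1]$.

Fix $\varepsilon=2^{-24}$. Given $B$ and $F$, a *router* either returns a tour with $F\ge\varepsilon/16$ or fails. It may fail only if every walk of length $B$ has $F<\varepsilon$. For each $B$, its tours must have bounded length. It has *stretch* $\beta\ge1$ if their length is at most $\beta B$.

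Exhaustive search is a router, with stretch 2 when moves are reversible. Lemma 1 gives an efficient router with $\beta=O(\log^2|\mathbb X|)$ on finite instances.

### 3.1 The general algorithm

We measure the informativeness of a walk under a distribution $\mu$ on $\Theta$ by
$$F_\mu(W)=\iint\min\Big\{1,\sum_{x\in W}h_x(\theta,\theta')\Big\}\,\mu(d\theta)\,\mu(d\theta').$$

A *survey at scale $B$* first takes one measurement at $x_0$. It then repeatedly calls the router on $B$ and $F_{p_n}$ and runs the returned tour, until a call fails. At that point, a *candidate* is any $x$ with $\rho(x_0,x)\le B$ and $q_n(x)\ge7/8$.

**Algorithm 1** Survey and wait

For stages $i=0,1,\dots$, with $B=2^i$:

1. Perform a survey at scale $B$.
2. If there is a candidate $x$, go to $x$ and stay while $q_n(x)\ge1/2$. Then return to $x_0$.

### 3.2 The single-source algorithm

This algorithm assigns each state a budget $b(\theta)\in\{1,2,4,\dots\}$. Let $K_j=2+j/2$. For distinct $s,\theta\in\Theta$, define
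$$a_j=2^j\,b(s)\,g_{K_j}(s;\theta,s),\qquad w(s,\theta)=2^Jb(s),\quad J=\min\{j\ge0:a_j\ge1\}.\tag{2}$$
For $u\ge0$, the quantity $K(1-u^{1/K})$ is nondecreasing in $K$. Hence so is $Kg_K$, and
$$a_{j+1}\ge\tfrac85a_j.\tag{3}$$
Since $a_0\ge\Delta$, we have $J=O(1+\log(1/\Delta))$. Informally, $w(s,\theta)$ is the time needed to leave $s$ in state $\theta$ by a rule that is cheap in state $s$.

We call $\theta$ a *rival* of $s$ if $w(s,\theta)\ge2^{21}b(\theta)$. For a rival, set
$$K(s,\theta)=\log_4\frac{w(s,\theta)}{2^{17}b(\theta)}\ge2,\qquad G_W(s,\theta)=\sum_{x\in W}g_{K(s,\theta)}(x;s,\theta).$$
Before the agent moves, the procedure of Lemma 7 computes budgets and tours $W_s$ satisfying
$$\sum_\theta p(\theta)b(\theta)\le9\,\mathrm{OPT},\qquad |W_s|\le C\beta\,b(s)\log m,\qquad\sum_{\theta\text{ rival of }s}e^{-G_{W_s}(s,\theta)}\le\frac1{64m}.\tag{4}$$

Let $\ell=\lceil\log(512\sqrt m)\rceil$. In each test below, $\mathcal L(\theta)$ is the likelihood of the measurements taken for that test alone.

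**Algorithm 2** Survey, confirm and wait

Start with no goal. For stages $i=0,1,\dots$, with $B=2^i$:

1. If there is no goal, perform a survey at scale $B$. If it yields a candidate $s$ with $b(s)\le B$, run $W_s$ a total of $r=B/b(s)$ times. If $\mathcal L(\theta)\le4^{-K(s,\theta)}\mathcal L(s)/(mr)$ for every rival $\theta$ of $s$, go to $s$ and make it the goal.
2. If there is now a goal $s$, take a block of $\ell B$ measurements at $s$. If $\mathcal L(s)\le(b(s)/B)^2\mathcal L(\theta)/m$ for some $\theta\ne s$, drop the goal and return to $x_0$.

## 4. Theoretical results

In our upper bounds, an *operation* is an arithmetic step (including powers and logarithms), an evaluation of a likelihood, or an evaluation of (1).

### 4.1 General case

**Theorem 1.** *With any router, Algorithm 1 satisfies $\tau<\infty$ almost surely.*

**Theorem 2.** *On a finite instance, with a router of stretch $\beta$, Algorithm 1 satisfies*
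$$\mathbf E[\tau]\le C\beta\log m\cdot\mathrm{OPT}+C\kappa.$$
*One can take $\beta=O(\log^2|\mathbb X|)$ and compute $x_n$ with $\mathrm{poly}(n,|\mathbb X|,m)$ operations.*

### 4.2 Single-source case

The term $\kappa$ can be arbitrarily larger than OPT, because a good strategy may rule out an imitator from elsewhere. Our main result removes this term.

**Theorem 3.** *On a single-source instance, with a router of stretch $\beta$, Algorithm 2 satisfies*
$$\mathbf E[\tau]\le C\beta\log m\cdot\mathrm{OPT}<\infty.$$
*One can take $\beta=O(\log^2|\mathbb X|)$ and compute $x_n$ with $\mathrm{poly}(n,|\mathbb X|,\log(1/p_{\min}),\log(1/\Delta))$ operations.*

### 4.3 Lower bounds

The max probability algorithm has no comparable guarantee. Take a star with center $x_0$, with $m$ leaves that are equally likely to be the source, and with one further leaf $z$. The measurement at $z$ names the source. Any other measurement only says whether the current location is the source.

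Then $\mathrm{OPT}\le3$. The max probability algorithm never visits $z$, because $q_n(z)=0$. It therefore has $\mathbf E[\tau]\ge(m+1)/2$ for every value of its hyperparameter.

For the next result, an *efficient algorithm* is a deterministic Turing machine that computes $x_n$ in time polynomial in $n$ and the input length. Its *ratio* is $\mathbf E[\tau]/\mathrm{OPT}$.

**Theorem 4.** *Fix $c\in(0,1)$. The following hold even for trees, finitely many measurement values, and rational probabilities written in binary.*

*(a) No efficient algorithm has ratio $O(\log^{2-c}|\mathbb X|)$ on all single-source instances, unless NP has quasi-polynomial Las Vegas algorithms.*

*(b) No efficient algorithm has ratio $O(2^{\log^{1-c}(|\mathbb X|+m)})$ on all finite instances in which each state has exactly one target, unless $\mathrm P=\mathrm{NP}$.*

## 5. Conclusion

We strengthened almost sure convergence to a comparison with the optimal settling time. For a single source on a finite space with reversible moves, a polylogarithmic factor is achievable for every prior and noise model. Further unknowns that alter the signal at the source make such a factor NP-hard to attain, unless the cost of testing one location is added.

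Our constants are large, and we have not evaluated the algorithms numerically. Practical variants and time bounds for continuous priors remain open.

## Appendix A. Additional related work

In the physics community, Loisy and Eloy (2022) assess infotaxis in a model where arrival at the source is announced to the agent. In control, Ziavras et al. (2026) prove convergence of beliefs and finite-time bounds for teams of connected sensors. Our bounds instead compare with the optimal strategy, and arrival is never announced.

In approximation algorithms, Gupta et al. (2017) identify one of $m$ noiseless scenarios within a factor $O(\gamma\log m)$ of the optimal travel. Here $\gamma=O(\log^2|\mathbb X|)$ is the guarantee of an orienteering routine. Tan et al. (2023) treat limited adaptivity in that setting. Theorem 3 obtains the same dependence on $\gamma$ for settling under arbitrary noise.

A recent preprint (arXiv:2612.31745, Corollary 21) lowers the noiseless factor to $O(\log^2m)$ by improving the routine. Lemma 1 accepts any such routine. If $\gamma$ is logarithmic in the size of the orienteering instance, Theorem 3 gives the factor $O(\log^2|\mathbb X|)$, whose exponent is optimal by Theorem 4(a). Our stated bounds use only the published routine.

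In statistics, active testing goes back to Chernoff (1959). Gan et al. (2021) allow noise but have no travel costs. Their fully adaptive factor is $O(s^{-1}\log(m/\delta)\log m)$, where $s$ is the least nonzero divergence and $\delta$ is the permitted error.

We borrow several ideas:

- Holding a goal until its probability drops, and Lemma 3, come from Mishra et al. (2023).
- Doubling follows Blum et al. (1994), and verification after exploration follows Chernoff (1959) and Karnin (2016).
- The block test is a test of power one in the sense of Robbins (1970).
- Lemma 5 is a noisy analogue of the majority path of Gupta et al. (2017). It uses a median in the manner of Nemirovski and Yudin (1983), and is in the spirit of Russo and Van Roy (2016) and Foster et al. (2021).
- Lemma 7 combines multiplicative weights with the local-ratio method (Bar-Yehuda and Even, 1985).

## Appendix B. An efficient router

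In *group Steiner orienteering*, one is given a rooted metric on $N$ points, groups of points with profits, and a length bound. A $(4,\gamma)$-algorithm returns a rooted tour of length at most $\gamma$ times the bound. The groups it meets have at least a quarter of the best profit attainable within the bound. Gupta et al. (2017) give a polynomial-time $(4,O(\log^2N))$-algorithm.

**Lemma 1.** *On a finite instance, for coverage functions in which $\nu$ has $A$ atoms, one call to a $(4,\gamma)$-algorithm with $O(|\mathbb X|^2)$ points and $O(A|\mathbb X|^4)$ groups gives a router of stretch $4\gamma$.*

**Proof** Let $k=\lceil B/|\mathbb X|\rceil$. Attach $|\mathbb X|$ pendant copies to each location, at distance $k/2$. Visiting a copy $v$ of $x$ stands for $k$ extra measurements at $x$. Put $a_j(v)=\min\{1,ka_j(x)\}$. For a set $T$ of copies, put $\tilde F(T)=\sum_j\nu_j\min\{1,\sum_{v\in T}a_j(v)\}$.

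A tour through $T$ gives a tour $W$ of the agent that is no longer and has $F(W)\ge\tilde F(T)$. Conversely, let $W$ be a walk of length $B$ with $N_x$ visits to $x$. Taking $\lceil N_x/k\rceil$ copies of each $x$ gives a tour with $\tilde F\ge F(W)$ and length at most $2B+B+(k-1)|\mathbb X|\le4B$.

Choose a prime $P$ between $4|\mathbb X|^2/\varepsilon$ and twice that number. Round each $a_j(v)$ down to a multiple of $1/P$, and each $\nu_j$ down to a multiple of $\varepsilon/(4A)$. This lowers $\tilde F$ by at most $\varepsilon/2$.

Number the copies by distinct residues modulo $P$. For every $j$ and residues $u,u'$, create the group $\{v:(uv+u')\bmod P<Pa_j(v)\}$ with profit $\nu_j/P^2$. For uniform $(u,u')$, the memberships are pairwise independent with probabilities $a_j(v)$. Put $S=\sum_{v\in T}a_j(v)$. By the union bound and the second moment method, the probability that $T$ meets the group lies between $S/(1+S)\ge\frac12\min\{1,S\}$ and $\min\{1,S\}$.

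Run the algorithm with bound $4B$. If some walk of length $B$ has $F\ge\varepsilon$, the best profit is at least $\varepsilon/4$, so the resulting tour has $F\ge\varepsilon/16$. The router fails whenever the resulting tour has $F<\varepsilon/16$. ∎

## Appendix C. Convergence analysis

We prove Theorems 1 and 2 through four lemmas. The first says that a strategy cannot obtain strong evidence without collecting divergence.

**Lemma 2.** *Run a strategy for $N$ steps with densities $(f_x)$, giving the law $\mathbf P$, or with densities $(f'_x)$, giving the law $\mathbf P'$. Let $\Lambda_n=\prod_{k\le n}f'_{x_k}(y_k)/f_{x_k}(y_k)$ and $G_n=\sum_{k\le n}g_K(f_{x_k},f'_{x_k})$. For $\delta>0$:*

*(a) $\mathbf P(G_n\le\delta\text{ and }\Lambda_n\le4^{-K}\text{ for some }n\le N)\le4\delta$.*

*(b) If $K=2$, every event $A$ satisfies $\mathbf P(A)\le\mathbf P'(A)+\mathbf P(G_N>\delta)+2\sqrt{2\delta}$.*

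**Proof** We may assume $\delta<1$. Let $\sigma$ be the last $n\le N$ with $G_n\le\delta$. It is a stopping time because $G_{n+1}$ is $\mathcal F_n$-measurable.

Up to time $\sigma$, the process $\Lambda_n^{1/K}/\prod_{k\le n}(1-g_K(f_{x_k},f'_{x_k}))$ is a $\mathbf P$-martingale of mean one, and its denominator is at least $1-\delta$. Thus every stopping time $\sigma'\le\sigma$ has $\mathbf E[\Lambda_{\sigma'}^{1/K}]\ge1-\delta$. Also $\mathbf E[\Lambda_{\sigma'}]\le1$. Hence
$$\mathbf E[\varphi(\Lambda_{\sigma'})]\le\delta,\qquad\text{where }\varphi(u)=1-u^{1/K}+(u-1)/K\ge0.$$

For (a), stop when $\Lambda_n\le4^{-K}$ first holds, or at $\sigma$ if that is earlier. The claim follows because $\varphi\ge1/4$ on $[0,4^{-K}]$.

For (b), we have $\mathbf P(A)-\mathbf P'(A)\le\mathbf E(1-\Lambda_N)_+\le\mathbf P(\sigma<N)+\mathbf E(1-\Lambda_\sigma)_+$. When $K=2$, $(1-u)_+\le2|1-\sqrt u|=2\sqrt{2\varphi(u)}$. Jensen's inequality finishes the proof. ∎

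**Lemma 3.** *For any strategy, location $x$, and bounded measurable $\psi$, we have $\mathbf E[\psi(R(x;\theta))\mid\mathcal F_n]\to\psi(R(x;\theta))$ almost surely on the event that $x$ is visited infinitely often.*

**Proof** Realize the successive measurements at $x$ as a sequence that is i.i.d. given $\theta$. The event in question belongs to $\mathcal F_\infty$. On it, Assumption 2 makes $R(x;\theta)$ almost surely equal to an $\mathcal F_\infty$-measurable variable. Apply Lévy's upward theorem. ∎

**Lemma 4.** *Every survey ends almost surely. If $|\Theta|=m$, its expected number of tours, given the past, is at most $64\varepsilon^{-1}\log m$.*

**Proof** A survey uses finitely many distinct tours. If it never ends, some tour $W$ is used infinitely often, each time with $F_{p_n}(W)\ge\varepsilon/16$. For $x\in W$,
$$\iint h_x\,dp_n\,dp_n=1-\Big\|\int\sqrt{f_x^\theta}\,p_n(d\theta)\Big\|_2^2.$$
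Expand in an orthonormal basis and apply Lemma 3 to each coordinate. By Fatou's lemma, the norm tends to 1 almost surely on this event. Hence $F_{p_n}(W)\to0$, a contradiction.

For the second claim, let $P_\theta$ be the law of the measurements along a tour $W$, and let $\bar P$ be its average under $p_n$. Write $H=g_2$, and let $I$ be the conditional mutual information between $\theta$ and these measurements.

Relative entropy is at least $2H$, and $\sqrt H$ is a metric. So for independent $\theta,\theta'\sim p_n$,
$$2I\ge4\,\mathbf E H(P_\theta,\bar P)\ge\mathbf E H(P_\theta,P_{\theta'})=\mathbf E\Big[1-\prod_{x\in W}(1-h_x(\theta,\theta'))\Big]\ge\tfrac12F_{p_n}(W).$$
Each tour thus lowers the posterior entropy by at least $\varepsilon/64$ in conditional expectation. The entropy lies in $[0,\log m]$, which gives the bound. ∎

Define $e(B)=\inf_\pi\mathbf P^\pi(x_B\notin X^*(\theta))$. Every nonnegative random variable $Y$ satisfies
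$$\sum_{i\ge0}2^i\,\mathbf P(Y>2^i)\le2\,\mathbf E[Y].\tag{5}$$
In particular, $\sum_i2^ie(2^i)\le2\,\mathrm{OPT}$.

**Lemma 5.** *In either algorithm, the probability that a survey at scale $B$ takes place and ends without a candidate is at most $16e(B)$.*

**Proof** Let $\mu$ be the posterior when the survey ends. Every walk of length $B$ has $F_\mu<\varepsilon$. We first build a reference field that imitates most states.

Let $r_x(\theta)$ be the least $r\ge0$ with $\mu\{\theta':h_x(\theta,\theta')\le r\}\ge2/3$. Choose a state $c_x$ with $r_x(c_x)\le\inf_\theta r_x(\theta)+\varepsilon/(2B)$. Two sets of measure at least $2/3$ intersect, so the triangle inequality for $\sqrt{h_x}$ gives
$$h_x(\theta,c_x)\le2r_x(\theta)+2r_x(c_x)\le4r_x(\theta)+\varepsilon/B.$$

Fix $\theta$ and a walk $W$ of length $B$. Let $S=\sum_{x\in W}r_x(\theta)$, and for $\theta'\sim\mu$ let
$$Y=\sum_{x\in W}r_x(\theta)\mathbf 1\{h_x(\theta,\theta')\ge r_x(\theta)\}.$$
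Then $0\le Y\le S$ and $\mathbf EY\ge S/3$. Concavity gives $\mathbf E\min\{1,Y\}\ge\frac13\min\{1,S\}$. Since $Y\le\sum_{x\in W}h_x(\theta,\theta')$, integrating over $\theta$ yields
$$\int\min\Big\{1,\sum_{x\in W}h_x(\theta,c_x)\Big\}\mu(d\theta)\le12F_\mu(W)+\varepsilon\le13\varepsilon.\tag{6}$$

Fix any strategy $\pi$, and put $\psi(\theta)=\mathbf P_\theta^\pi(x_B\notin X^*(\theta))$. Let $\mathbf Q$ be the law of $\pi$ when measurements at $x$ have density $f_x^{c_x}$. This law does not depend on $\theta$. Apply Lemma 2(b) with $\mathbf P=\mathbf Q$ and $\delta=\varepsilon^{2/3}$, followed by Markov's inequality and (6):
$$\int\mathbf Q(x_B\notin X^*(\theta))\,\mu(d\theta)\le\int\psi\,d\mu+\frac{13\varepsilon}{\delta}+2\sqrt{2\delta}\le\int\psi\,d\mu+\frac1{16}.$$
So some $x$ with $\rho(x_0,x)\le B$ has $\mu(x\notin X^*(\theta))\le\int\psi\,d\mu+1/16$.

If there is no candidate, it follows that $\int\psi\,d\mu>1/16$. By the tower property and Markov's inequality, this has probability at most $16\int\psi\,dp$. Take the infimum over $\pi$. ∎

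We can now prove the two results about Algorithm 1.

**Proof of Theorem 1** The process $1-q_n(x)$ is a nonnegative martingale. By the maximal inequality, a candidate is ever abandoned with conditional probability at most $1/4$. Let $u_i$ be the probability that stage $i$ starts. Lemma 5 gives
$$u_{i+1}\le u_i/4+16e(2^i).\tag{7}$$

Next we show that $e(B)\to0$. Given $\eta>0$, Assumption 1 provides a finite set $D$ that meets $X^*(\theta)$ with probability at least $1-\eta$. Consider cycling through $D$ for $n$ steps and then moving permanently to a maximizer of $q_n$ on $D$. By Lemma 3, this errs with probability at most $2\eta$ when $n$ is large. So $e(B)\le2\eta$ for all large $B$.

It follows from (7) that $u_i\to0$, so almost surely some stage never ends. By Lemma 4, the agent then stays forever at some $x$ with $q_n(x)\ge1/2$. Lemma 3 shows that $x\in X^*(\theta)$ almost surely. ∎

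**Proof of Theorem 2** Multiply (7) by $2^{i+1}$ and take partial sums. This gives $\sum_i2^iu_i\le2+64\sum_i2^ie(2^i)$. By Lemma 4, the survey and travel in stage $i$ take conditional expected time at most $C\beta2^i\log m$.

It remains to bound the finite waits. Condition on arrival at a candidate $x$ at time $n$, and let $\sigma$ be the length of the wait. On $\{\sigma>t\}$, the maximal inequality gives
$$\mathbf P(\sigma<\infty\mid\mathcal F_{n+t})\le2(1-q_{n+t}(x))=2\min\{q_{n+t}(x),1-q_{n+t}(x)\}.$$
This minimum is at most the conditional error probability of any test of whether $x$ is a target. By Hoeffding's inequality, a majority vote over $\lfloor t/\kappa\rfloor$ independent tests errs with probability at most $e^{-\lfloor t/\kappa\rfloor/18}$. Summing over $t$ gives $\mathbf E[\sigma;\sigma<\infty]\le C\kappa$.

The expected number of waits is at most $4/3$. Therefore
$$\mathbf E[\tau]\le C\beta\log m\Big(1+\sum_i2^ie(2^i)\Big)+C\kappa.\tag{8}$$
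The claimed bound follows from (5) and $\mathrm{OPT}\ge1$. Every stage and every survey tour takes at least one step. So $O(n)$ calls to the router of Lemma 1, with scales at most $2^n$, suffice to compute $x_n$. ∎

## Appendix D. Analysis of the single-source algorithm

We first note that OPT is at most polynomial in $|\mathbb X|$ and $1/\Delta$. Measuring $t$ times at every location and moving to the maximum likelihood state gives $e(B)\le me^{-t\Delta}$ for $B\ge(t+3)|\mathbb X|$. Now apply (8) with $\beta=2$.

The following lemma shows that a strategy meeting the budgets must gather evidence against rivals early.

**Lemma 6.** *Fix any budgets, and let $\theta$ be a rival of $s$. Suppose a strategy has $\mathbf E_s[\tau]\le b(s)$ and $\mathbf E_\theta[\tau]\le b(\theta)$. Then the walk $W$ formed by its first $256b(s)$ steps satisfies $\mathbf E_s\min\{1,G_W(s,\theta)\}\ge1/64$.*

**Proof** Write $b=b(s)$, $N=256b$, $w=w(s,\theta)=2^Jb$, and $K=K(s,\theta)$. Define
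$$\mathcal G=\{\mathbf E_s[\tau\mathbf 1\{\tau>N\}\mid\mathcal F_N]\le4b\}.$$
Markov's inequality gives $\mathbf P_s(\mathcal G)\ge3/4$. On $\mathcal G$ we have $x_N=s$, since otherwise $\tau>N$ surely.

Fix a history in $\mathcal G$, and condition on it until (9). The strategy now takes some number $\sigma\in[0,\infty]$ of further measurements at $s$ before moving. This is a stopping time of an i.i.d. sequence. A move makes $\tau>N+\sigma$, so
$$\mathbf E_s[N+\sigma;\ \sigma<\infty]\le4b.$$
In state $\theta$, we always have $\tau\ge N+\sigma$.

Let $Z_u$ be the likelihood ratio of $s$ against $\theta$ for the first $u$ terms of the sequence, and let $\zeta(u)=16b/(N+u)$. A change of measure shows that leaving on weak evidence is unlikely:
$$\mathbf P_\theta(\sigma<\infty,\ Z_\sigma>\zeta(\sigma))\le\mathbf E_s[1/\zeta(\sigma);\ \sigma<\infty]\le1/4.$$

Strong evidence is also unlikely to arrive early. If $2^jN\le N+u<2^{j+1}N$, then $\zeta(u)\le4^{-K_j}$ and $u\,g_{K_j}(s;\theta,s)\le2^9a_j$. By Lemma 2(a), the $\mathbf P_\theta$-probability that $Z_u\le\zeta(u)$ for some such $u$ is at most $2^{11}a_j$.

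By (2) and (3), $a_j\le(5/8)^{J-1-j}$ for $j<J$. Hence
$$\sum_{0\le j\le J-23}2^{11}a_j\le2^{11}\cdot\tfrac83\cdot(5/8)^{22}<\tfrac14.$$
With $\mathbf P_\theta$-probability at least $1/2$, we therefore have $N+\sigma\ge2^{J-22}N=2^{-14}w$. This also holds trivially when $J\le22$. We conclude that
$$\mathbf E_\theta[\tau\mid\mathcal F_N]\ge2^{-15}w\quad\text{on }\mathcal G.\tag{9}$$

Let $\Lambda_N$ be the likelihood ratio of $\theta$ against $s$ at time $N$. By (9), $\mathbf E_s[\Lambda_N;\mathcal G]\le\mathbf P_\theta(\mathcal G)\le2^{15}b(\theta)/w=4^{-K}/4$. Markov's inequality then gives $\mathbf P_s(\Lambda_N\le4^{-K})\ge3/4-1/4=1/2$.

Finally, Lemma 2(a) with $\delta=1/16$ gives $\mathbf P_s(G_W(s,\theta)>1/16)\ge1/4$, which proves the claim. ∎

**Lemma 7.** *Budgets and tours satisfying (4) can be computed with a number of operations and router calls polynomial in $|\mathbb X|$, $\log(1/p_{\min})$ and $\log(1/\Delta)$.*

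**Proof** Maintain levels $z(\theta)$, initially zero. Let $b(\theta)$ be the least element of $\{1,2,4,\dots\}$ that exceeds $z(\theta)$.

For each $s$ in turn, try to build $W_s$, starting from the empty tour. While the last inequality of (4) fails, define weights $\nu(\theta)\propto e^{-G_{W_s}(s,\theta)}$ on the rivals of $s$. Call the router with scale $256b(s)$ and
$$F(W)=\sum_\theta\nu(\theta)\min\{1,G_W(s,\theta)\}.$$

If it returns a tour, append that tour to $W_s$. Since $e^{-u}\le1-\frac12\min\{1,u\}$ for $u\ge0$, this multiplies the last sum in (4) by at most $1-\varepsilon/32$. The sum starts below $m$, so at most $C\log m$ tours are appended. This gives the length bound.

If the router fails, raise $z(s)$ at rate $1/p(s)$, and raise the level $z(\theta)$ of each rival at rate $\nu(\theta)/p(\theta)$. Stop when some level reaches its budget, which then doubles. Discard all tours and start again with the new budgets.

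To bound the budgets, fix any strategy and put $T_\theta=\mathbf E_\theta[\tau]$. Whenever the router fails,
$$T_s>b(s)\qquad\text{or}\qquad\nu\{\theta:T_\theta>b(\theta)\}\ge1/2.$$
Otherwise, Lemma 6 would give a walk of length $256b(s)$ with $F\ge1/128>\varepsilon$.

During a raise, $\sum_\theta p(\theta)z(\theta)$ grows at rate 2. By the last display, $\sum_\theta p(\theta)\min\{z(\theta),T_\theta\}$ grows at rate at least $1/2$. Hence $\sum_\theta p(\theta)z(\theta)\le4\sum_\theta p(\theta)T_\theta$ at all times.

Since $b\le1+2z$, taking the infimum over strategies gives $\sum_\theta p(\theta)b(\theta)\le9\,\mathrm{OPT}$. In particular, there are at most $m\log_2(9\,\mathrm{OPT}/p_{\min})$ restarts. ∎

We are now ready to prove the main result.

**Proof of Theorem 3** We bound the errors of the two tests and then sum over stages.

*The confirmation test.* Suppose the candidate $s$ is the true state. For each rival $\theta$, apply Markov's inequality to $(\mathcal L(\theta)/\mathcal L(s))^{1/K(s,\theta)}$. By (4), the test fails with probability at most
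$$4\sqrt{mr}\sum_{\theta\text{ rival of }s}e^{-rG_{W_s}(s,\theta)}\le4\sqrt{mr}\,(64m)^{-r}\le1/16.$$

Suppose instead that the true state $\theta$ is a rival of $s$. A change of measure shows that the test passes with probability at most $4^{-K(s,\theta)}/(mr)$. Each $r\in\{1,2,4,\dots\}$ occurs at most once for a given $s$. So $s$ ever becomes the goal with probability at most $2^{18}b(\theta)/(m\,w(s,\theta))$.

Let $w^*$ be the largest $w(s,\theta)$ over all $s\ne\theta$ that ever become the goal, or $0$ if there are none. Treating nonrivals and rivals separately gives
$$\mathbf E_\theta[w^*]\le2^{21}b(\theta)+2^{18}b(\theta)\le2^{22}b(\theta).\tag{10}$$

*The block test.* Let the goal be $s$, and write $B=2^jb(s)$. In state $s$, a change of measure and a union bound show that the goal is dropped with probability at most $4^{-j}$. Let $d_i$ be the probability that the true source is dropped in stage $i$. Then
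$$\sum_i2^id_i\le2\,\mathbf E[b(\theta)].\tag{11}$$

In a state $\theta\ne s$ with $w(s,\theta)\le B$, we have $a_j\ge1$. Apply Markov's inequality to $(\mathcal L(s)/\mathcal L(\theta))^{1/K_j}$. The goal survives with probability at most
$$(4^jm)^{1/K_j}e^{-\ell a_j}\le16\sqrt m\,e^{-\ell}\le1/32.$$

*Summing over stages.* Let $u_i$ and $v_i$ be the probabilities that stage $i$ starts with no goal and with a wrong goal, respectively. If stage $i+1$ starts with no goal, one of the following occurred in stage $i$.

| Event in stage $i$ | Probability at most |
|---|---|
| The stage started with a wrong goal | $v_i$ |
| The true source was dropped | $d_i$ |
| The survey gave no candidate | $16e(2^i)$ |
| The survey gave a wrong candidate | $u_i/8$ |
| The candidate was right, but its budget exceeded $2^i$ | $\mathbf P(b(\theta)>2^i)$ |
| The candidate was right, but failed confirmation | $u_i/16$ |

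If stage $i+1$ starts with a wrong goal, that goal survived the block of stage $i$. Hence
$$v_{i+1}\le(u_i+v_i)/32+\mathbf P(w^*>2^i).$$
Setting $U_i=u_i+4v_i$ and combining these bounds, we obtain
$$U_{i+1}\le\tfrac5{16}U_i+d_i+16e(2^i)+\mathbf P(b(\theta)>2^i)+4\,\mathbf P(w^*>2^i).$$
Multiply by $2^{i+1}$ and take partial sums. Since $U_0=1$ and $2\cdot\frac5{16}<1$, the bounds (4), (5), (10) and (11) give
$$\sum_i2^iU_i\le C\,\mathrm{OPT}.$$

In particular, there is almost surely a last stage $I$ that starts without the true source as its goal. The agent has settled by the end of stage $I$. The blocks and return trips through stage $I$ take at most $2(\ell+1)2^I$ steps, and $\mathbf E[2^I]\le\sum_i2^iU_i$.

Step 1 runs only in stages that start with no goal. By Lemma 4 and (4), its conditional expected duration in stage $i$ is at most $C\beta2^i\log m$. Adding these contributions gives $\mathbf E[\tau]\le C\beta\log m\cdot\mathrm{OPT}$.

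The operation count follows from Lemmas 1 and 7, with tours stored as lists of locations and dwell times. ∎

## Appendix E. Hardness of approximation

Both parts of Theorem 4 follow from one reduction. Consider a tree with unit edges and root $x_0$. For $i\le k$ and $j\le J$, let $\mathcal V_{ij}$ be a nonempty family of nonempty vertex sets that avoid $x_0$.

A rooted subtree is *feasible* if, for every $i$, there is a $j$ such that the subtree meets every set of $\mathcal V_{ij}$. Let $t^*$ be the least number of edges in a feasible subtree. Let $N$ be the number of vertices plus $\sum_{i,j}|\mathcal V_{ij}|$. We use two known results, each valid for every fixed $c\in(0,1)$.

- When $J=1$ and each family has one set, this is the group Steiner problem on trees. It has no polynomial-time $\log^{2-c}N$ approximation unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer, 2003). Weighted trees reduce to unit edges at a constant loss, by guessing the optimum, rounding and subdividing.
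- When the tree is a star and all sets are singletons, this is the minimum monotone satisfying assignment problem for AND–OR–AND formulas. It is NP-hard to approximate within $2^{\log^{1-c}N}$ (Dinur and Safra, 2004).

**Lemma 8.** *In polynomial time, one can build a finite instance on a tree, with one target per state, that has the following property. Any strategy with ratio $A\le N$ yields a feasible subtree with at most $6At^*$ edges, by simulation for $\mathrm{poly}(N)$ steps. If $J=1$ and each family has one set, the instance is single-source.*

**Proof** Let $M=48N^4$. The states are a null state and the triples $\theta=(i,j,V)$ with $V\in\mathcal V_{ij}$. We call $j$ the *level* of the triple. Each triple has prior probability $M^{1-3j}$, and the null state has the remaining mass, which exceeds $1/2$.

For each triple of level $J$, attach a path of length $M$ to $x_0$. Its far end is the source of that triple. Every other state has source $x_0$.

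In the null state, the measurement is $*$ at $x_0$ and $0$ elsewhere. In state $\theta=(i,j,V)$, the measurement is:

- the name of $\theta$, at the vertices of $V$;
- at $x_0$, the symbol $(i,j')$ with probability $M^{-3j'}$ for each $j'\le j$, and $*$ otherwise;
- $*$ at the source of $\theta$, if $j=J$;
- $0$ everywhere else.

Let $R(x;\theta)$ be the measurement law itself. Let $S^*$ consist of the point mass at $*$ and the laws at $x_0$ of the triples of level below $J$. Each state then has its source as its only target, and both assumptions hold. If $J=1$ and each family has one set, distinct states have distinct sources.

*Upper bound on OPT.* Traverse an optimal subtree, and for each $i$ fix a level $j(i)$ that it satisfies. If a name is seen, go to that state's source. Otherwise, wait at $x_0$.

If a symbol $(i,j(i))$ appears during the wait, the level exceeds $j(i)$, since a state of level $j(i)$ would have been named. In that case, traverse the whole original tree to learn the state, and go to its source.

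This strategy settles in every state. A triple of level $j>j(i)$ contributes at most $M^{1-3j}M^{3j(i)}\le M^{-2}$ to the expected waiting time. Hence
$$\mathrm{OPT}\le2t^*+NM^{-2}(1+2N+M)\le3t^*.$$

*Extracting a subtree.* A strategy with ratio $A\le N$ has $\mathbf E[\tau]\le3N^2=M/(16N^2)$. In the null state, its trajectory is deterministic and settles at $x_0$ at a time $t_0\le2\mathbf E[\tau]<M$. So it reaches the far end of no attached path. Within the original tree, it spans a subtree with at most $t_0\le6At^*$ edges, which we find by simulating $M$ steps.

Suppose this subtree is infeasible. Then for some $i$ and every $j$, it misses a set $V_j\in\mathcal V_{ij}$. Put $\theta_j=(i,j,V_j)$, and let $\theta_0$ be the null state. Let $\alpha_j$ be the probability, in state $\theta_j$, that the agent follows the null trajectory forever. Then $\alpha_0=1$. Also $\alpha_J=0$, because the expected settling time is finite and the source of $\theta_J$ is not $x_0$.

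Along the null trajectory, couple the measurements in states $\theta_{j-1}$ and $\theta_j$ so that they differ only when $\theta_j$ emits $(i,j)$. Put $D_j=M^{3j}/(4J)\ge t_0$. An emission occurs within the first $D_j$ steps with probability at most $1/(4J)$.

Suppose there is no such emission, and the agent follows the null trajectory forever in state $\theta_{j-1}$ but not in state $\theta_j$. Then in state $\theta_j$ it leaves $x_0$ after time $D_j$, so $\tau>D_j$. By Markov's inequality and $J\le N$,
$$\alpha_{j-1}-\alpha_j\le\frac1{4J}+\frac{\mathbf E[\tau]}{p(\theta_j)D_j}=\frac1{4J}+\frac{4J\,\mathbf E[\tau]}{M}\le\frac1{2J}.$$
Summing over $j$ gives $1\le1/2$, a contradiction. ∎

**Proof of Theorem 4** In Lemma 8, both $|\mathbb X|$ and $m$ are polynomial in $N$. For large $N$, either of the stated ratios is at most $N$, so the lemma applies. An efficient algorithm with that ratio would contradict the corresponding hardness result above, taken with $c/2$ in place of $c$. ∎
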